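\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cn}[1]{\mathcal{C}_{#1}}
\newcommand{\myI}{\mathcal{I}}
\newcommand{\und}{\mathbin{\&}}
\newcommand{\nicht}{\mathord{\sim}}
\newcommand{\nperp}{\not\perp}
\newenvironment{proofsketch}{\noindent\emph{Proof sketch.}}{\hfill\qed\vspace{1ex}}

\begin{document}
\title{Every Finite Ortholattice\\ Is an Ortholattice of Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Every Finite Ortholattice Is an Ortholattice of Cones}
\institute{}
\maketitle

\begin{abstract}
Closed convex cones serve in knowledge representation as geometric models of concepts, with polarity as negation. We determine which propositional rules hold for cones in all finite dimensions. Our main theorem embeds every finite ortholattice with $m$ elements into the ortholattice of closed convex cones of a Euclidean space of dimension at most $m^5$. A rule with finitely many premises holds in all finite dimensions iff it is derivable in minimal orthologic, and an underivable rule with $s$ subformulae fails in dimension at most $32s^3$. The partial orthomodularity rule, which Leemhuis, \"Oz\c{c}ep and Wolter stated for all dimensions, holds only up to dimension two. By our result, no other underivable rule can take its place.
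\end{abstract}

\section{Introduction}

Geometric approaches to knowledge representation interpret concepts as regions of a vector space, often convex ones \cite{gaerdenfors}. Among convex regions, closed cones have the advantage of a built-in negation, the polar cone. With intersection, closed sum and polarity, the closed convex cones of $\R^n$ form an ortholattice $\Cn{n}$. To use this structure for background knowledge one has to know which inferences the geometry enforces. A rule that holds for all cones will be obeyed by every cone model of an ontology, whether or not the modeller intended it.

Leemhuis, \"Oz\c{c}ep and Wolter \cite{low20} asked which rules can be added to Goldblatt's minimal orthologic $Omin$ \cite{goldblatt} while remaining sound for all $\Cn{n}$. They excluded many familiar candidates and proposed a rule (pOM) of partial orthomodularity. Their main theorem states that (pOM) holds in every $\Cn{n}$, and they suggested that stronger rules would lead to a characterisation of cones. That theorem is correct for $n\le 2$ but false for $n\ge 3$ (Proposition~\ref{prop:pom}), so it cannot be strengthened as it stands. The question behind it remains: what are the rules of cones, and which finite ortholattices can cones represent?

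This paper answers both parts. Its contributions are:
\begin{itemize}
\item a representation theorem, by which every ortholattice with $m<\infty$ elements is a subortholattice of $\Cn{n}$, up to isomorphism, for some $n\le m^5$ (Theorem~\ref{thm:rep}, Corollary~\ref{cor:rep});
\item a theorem on faithful models, by which every consistent finite set of sequents has a cone model of cubic dimension that satisfies exactly the derivable sequents between its subformulae (Theorem~\ref{thm:faithful});
\item a completeness theorem, by which the finitary rules that hold in all $\Cn{n}$ are those derivable in $Omin$, and the $\Cn{n}$ together have the same universal theory as the class of all ortholattices (Theorem~\ref{thm:complete}).
\end{itemize}

Rules are harder to refute than single sequents. A sequent fails as soon as one vector lies in one cone and outside another. A countermodel to a rule must also satisfy the premises exactly, and these may constrain the cones in a circular way. We meet all constraints at once by working in a space with an indefinite form and then passing to a Euclidean subquotient. The resulting cones are in general not polyhedral.

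Section~\ref{sect:prelim} fixes notation. Section~\ref{sect:logic} presents the counterexample to (pOM) and then the three theorems. Related work and a conclusion follow in Sects.~\ref{sect:related} and~\ref{sect:conclusion}. Appendix~\ref{sect:proofs} contains the full proofs.

\section{Preliminaries}\label{sect:prelim}

We collect what is needed about orders, cones and calculi.

\subsection{Lattices}

An \emph{orthoposet} $Q$ is a poset with least element $0$, greatest element $1\neq0$, and an order-reversing involution $a\mapsto a^\perp$ such that $0$ is the only common lower bound of $a$ and $a^\perp$. An \emph{ortholattice} is an orthoposet that is a lattice. An \emph{embedding} of ortholattices is an injective map that preserves $\wedge,\vee,{}^\perp,0,1$.

We write $a\perp b$ for $a\le b^\perp$. This relation is symmetric, it is inherited by smaller elements, and $a\perp a$ holds only for $a=0$. Hence
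\begin{equation}\label{eq:nonzero}
0\ne a\le c\quad\text{implies}\quad a\nperp c .
\end{equation}
If the supremum $a\vee b$ exists in $Q$, then for every $q\in Q$
\begin{equation}\label{eq:sup}
q\perp a\vee b\quad\text{iff}\quad q\perp a\text{ and }q\perp b .
\end{equation}

\subsection{Cones}

The \emph{polar} of a convex cone $a\subseteq\R^n$ is $a^\circ=\{x\mid\langle x,y\rangle\le0\text{ for all }y\in a\}$. For $n\geq1$, the closed convex cones of $\R^n$ form an ortholattice $\Cn{n}$ with meet $a\cap b$, join $a\sqcup b=\overline{a+b}$ and orthocomplement $a^\circ$ \cite{rockafellar}. In \cite{low20} the join is written as the conic hull $a+b$, without closure. The sums in our counterexample and in our embeddings are closed, so these results hold under either reading. A \emph{Lorentz cone} is a cone $\{(\tau,y)\in\R\times Y\mid \|y\|\le\tau\}$ with $Y$ Euclidean.

We also use finite-dimensional real spaces $W$ with a nondegenerate symmetric bilinear form $[\cdot,\cdot]$. The \emph{signature} $(\mu,\nu)$ counts the positive and the negative squares of the form. For $X\subseteq W$ put
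\[X^\bullet=\{w\in W\mid [w,x]\le0\text{ for all }x\in X\}.\]
For subspaces this is the orthogonal space, and then $X^{\bullet\bullet}=X$ and $(X\cap X')^\bullet=X^\bullet+X'^\bullet$. A subspace $H$ is \emph{totally isotropic} if $H\subseteq H^\bullet$. Splitting off $\dim H$ hyperbolic planes gives the following standard fact \cite{scharlau}.
\begin{description}
\item[(Sig)] If $W$ has signature $(\mu,\nu)$ and $H$ is totally isotropic, then the form induced on $H^\bullet/H$ is nondegenerate of signature $(\mu-\dim H,\ \nu-\dim H)$.
\end{description}

\subsection{Orthologics}

Formulae are built from proposition symbols by $\und$, $\vee$ and $\nicht$. A \emph{sequent} has the form $A\vdash B$. The calculus $Omin$ \cite{goldblatt} has the axioms
\begin{gather*}
A\vdash A,\qquad A\und B\vdash A,\qquad A\und B\vdash B,\qquad A\und\nicht A\vdash B,\\
A\dashv\vdash\nicht\nicht A,\qquad A\vee B\dashv\vdash\nicht(\nicht A\und\nicht B)
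\end{gather*}
and the rules
\[
\frac{A\vdash B\quad B\vdash C}{A\vdash C}\qquad
\frac{A\vdash B\quad A\vdash C}{A\vdash B\und C}\qquad
\frac{A\vdash B}{\nicht B\vdash\nicht A}.
\]
For a set $T$ of sequents, $A\vdash_T B$ means that $A\vdash B$ can be derived in $Omin$ from the members of $T$. We call $T$ \emph{consistent} if some sequent cannot be so derived. In that case the formulae modulo mutual $\vdash_T$-derivability form an ortholattice, the \emph{Lindenbaum--Tarski algebra} of $T$.

A valuation in an ortholattice satisfies $A\vdash B$ if the value of $A$ is below that of $B$. The calculus is sound for this reading. A valuation $\myI$ in $\Cn{n}$ is a \emph{cone-based orthomodel} of dimension $n$. A \emph{rule} consists of a finite set $T$ of premises and a conclusion $A\vdash B$. It \emph{holds} in an ortholattice if every valuation that satisfies $T$ satisfies the conclusion. It is \emph{derivable} if $A\vdash_T B$.

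\section{The Logic of Cones}\label{sect:logic}

We first determine the range of validity of (pOM) and then turn to arbitrary rules.

\subsection{A Cone Counterexample for Partial Orthomodularity}

In lattice notation, the rule of \cite{low20} reads as follows.
\begin{description}
\item[(pOM)] If $b\le a$, \ $a^\perp\vee b\le c$ and $b\vee c^\perp=(a\wedge c)\vee c^\perp$, then $a\wedge(a^\perp\vee b)\le b$.
\end{description}

\begin{proposition}\label{prop:pom}
The rule (pOM) holds in $\Cn{n}$ iff $n\le2$.
\end{proposition}
\begin{proof}
For $n\ge3$ let $e_1,\dots,e_n$ be the standard basis and consider
\[
a=\{x\mid x_1\ge0\},\qquad c=\{x\mid x_2\ge0\},\qquad b=\{x\in a\cap c\mid x_3\le x_1+x_2\}.
\]
The cones $a^\circ$ and $c^\circ$ are the rays through $-e_1$ and $-e_2$. If $x\in c$, then $x+te_1\in b$ for large $t$. Hence $a^\circ+b=c$, and symmetrically $b+c^\circ=a$. Since $b\subseteq a\cap c\subseteq a$, also $(a\cap c)+c^\circ=a$. So the three premises hold. But $e_3$ lies in $a\cap(a^\circ+b)=a\cap c$ and not in $b$.

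Now let $n\le2$. All closed convex cones are then polyhedral, so joins are sums. Assume the premises, and suppose that $x\in a\cap(a^\circ+b)$ is not in $b$. We have $x\in a\cap c\subseteq b+c^\circ$. So there are $p\in a^\circ$ and $q\in c^\circ$ with $x-p\in b$ and $x-q\in b$. The vectors $x,p,q$ have pairwise nonpositive dot products, because $x\in a$ and $x,p\in c$.

These three vectors are linearly dependent. Write a nontrivial dependency as $u=u'$, where $u$ and $u'$ are nonnegative combinations of disjoint subfamilies. Then $\langle u,u\rangle=\langle u,u'\rangle\le0$, so $u=u'=0$. Thus $\alpha x+\beta p+\gamma q=0$ with $\alpha,\beta,\gamma\ge0$ not all zero. It follows that $(\alpha+\beta+\gamma)x=\beta(x-p)+\gamma(x-q)\in b$, a contradiction.\qed
\end{proof}

\subsection{A Representation Theorem and Its Consequences}

The failure of (pOM) is an instance of a general fact. We state it for orthoposets with a list of joins to be preserved, because this keeps the dimension polynomial in the applications to logic.

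\begin{theorem}\label{thm:rep}
Let $Q$ be a finite orthoposet with $m$ elements. Let $R$ be a set of $r$ unordered pairs of elements of $Q$, each of which has a supremum in $Q$. Then there are $n\le m\,(4r^2+(r+1)m)$ and a map $h\colon Q\to\Cn{n}$ with $h(0)=\{0\}$ such that
\begin{enumerate}
\item[(i)] $h(a^\perp)=h(a)^\circ$ for all $a\in Q$;
\item[(ii)] $h(a\vee b)=h(a)+h(b)$ for all $\{a,b\}\in R$;
\item[(iii)] $h(a)\subseteq h(b)$ iff $a\le b$, for all $a,b\in Q$;
\item[(iv)] each $h(a)$ is linearly isomorphic to a product of a linear space, half-lines and Lorentz cones.
\end{enumerate}
\end{theorem}
\begin{proofsketch}
In a space with an indefinite form we define product cones $k(a)$ that respect negation. They respect a join $c=a\vee b$ up to the largest subspace contained in $k(c)$. One linear relation for each pair in $R$ closes this gap, and we arrange that these relations span a totally isotropic subspace. A Lorentz factor adds only one negative square, however large its dimension. So there is room to enlarge this subspace to a totally isotropic $H$ with $H^\bullet/H$ Euclidean. The cone $h(a)$ is the image of $k(a)\cap H^\bullet$. The full proof is in Appendix~\ref{app:rep}.
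\end{proofsketch}

\begin{corollary}\label{cor:rep}
Every finite ortholattice with $m$ elements embeds into $\Cn{n}$ for some $n\le m^5$.
\end{corollary}
\begin{proof}
Let $R$ consist of all two-element subsets. Then $2r=m(m-1)$ and $r+1\le m^2$, so $4r^2+(r+1)m\le m^2(m-1)^2+m^3\le m^4$. Meets are preserved by (i), (ii) and de Morgan's law.\qed
\end{proof}

In particular, no finite ortholattice is a forbidden subalgebra for cones. For ontologies, Theorem~\ref{thm:rep} yields models with no unintended inclusions among a given finite stock of concepts.

\begin{theorem}\label{thm:faithful}
Let $\Phi$ be a finite set of $s\ge1$ formulae that is closed under subformulae, and let $T$ be a consistent set of sequents between members of $\Phi$. There is a cone-based orthomodel $\myI$ of dimension at most $32s^3$ such that for all $A,B\in\Phi$
\[A^\myI\subseteq B^\myI\quad\text{iff}\quad A\vdash_T B.\]
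\end{theorem}
\begin{proofsketch}
In the Lindenbaum--Tarski algebra of $T$, the classes of the formulae in $\Phi$, their orthocomplements and the two bounds form a finite orthoposet. We apply Theorem~\ref{thm:rep} to it, with one pair for each conjunction or disjunction in $\Phi$. See Appendix~\ref{app:logic}.
\end{proofsketch}

We can now say exactly which rules cones obey.

\begin{theorem}\label{thm:complete}
\begin{enumerate}
\item A rule holds in $\Cn{n}$ for all $n$ iff it is derivable in $Omin$. An underivable rule with $s$ distinct subformulae fails in $\Cn{n}$ for some $n\le32s^3$.
\item A universal first-order sentence in the language of ortholattices holds in $\Cn{n}$ for all $n$ iff it holds in all ortholattices.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:logic}. Derivability in $Omin$ from finitely many premises is decidable in cubic time \cite{guilloud}. Hence validity of a rule for cones in all finite dimensions is decidable in cubic time as well.

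It is essential that the dimension may grow. The following is the version for closed cones of an observation of Huhn on convex sets (see \cite[Sect.~2]{bergman}). It is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
For every $n$ there is an underivable sequent with $O(n)$ distinct subformulae that holds in $\Cn{1},\dots,\Cn{n}$. So the bound $32s^3$ cannot be replaced by a sublinear one.
\end{proposition}

\section{Related Work}\label{sect:related}

The question treated here and the rule (pOM) come from \cite{low20}. Classical ontologies are modelled by axis-aligned cones in \cite{olw20}; those cones form Boolean algebras. Partial orthomodularity is developed further in \cite{lwo24} and, by duality methods, by McDonald \cite{mcdonald}. McDonald names the cones of $\R$ and $\R^2$ as examples, and we claim no priority for Proposition~\ref{prop:pom}. The rule in \cite{mcdonald} derives the conclusion of (pOM) from $b\le a$ and $a=b\vee(a\wedge b^\perp)$. Our three-dimensional example falsifies this version too, since $a\cap b^\circ=c^\circ$ there. The theory of partially orthomodular lattices as an abstract class is not affected.

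The closest representation results known to us concern lattices without negation. Wehrung and Semenova \cite{wehrung} embed every lattice into the lattice of convex subsets of some vector space. They obtain a finite-dimensional space for finite lower bounded lattices. The idea of enforcing joins by factoring out linear relations appears in their construction. Corollary~\ref{cor:rep} needs no boundedness hypothesis, and it also realises a prescribed orthocomplement as Euclidean polarity. Identities of lattices of convex sets in a fixed dimension were studied by Huhn and by Bergman \cite{bergman}.

Every finite graph is the orthogonality graph of a family of vectors in Euclidean space; see Harding and Salinas Schmeis \cite{harding}. Such a representation gives no control over joins. Our proof borrows two classical devices: making a prescribed Gram matrix positive by enlarging its diagonal, and the passage from $W$ to $H^\bullet/H$ in Witt's theory of quadratic forms \cite{scharlau}.

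\section{Conclusion}\label{sect:conclusion}

When the dimension is finite but unrestricted, the logic of closed convex cones is minimal orthologic, for rules as well as for sequents. Cones represent all finite ortholattices, and they model finite consistent propositional ontologies faithfully in polynomial dimension.

Two questions are left open. The dimension needed for countermodels lies between linear and cubic in the number of subformulae, and we do not know its exact order. Moreover, our construction depends on Lorentz cones, and we do not know whether polyhedral cones suffice for Corollary~\ref{cor:rep}.

\appendix
\section{Proofs}\label{sect:proofs}

\subsection{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

For comparable $a,b$, claim (ii) follows from (iii). So we assume that each pair in $R$ consists of two incomparable elements. In particular these are nonzero. Step~1 defines cones in an indefinite space, and Step~2 gives conditions under which they descend to the required Euclidean cones. Steps~3--5 construct data that satisfy the conditions.

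\subsubsection{Step 1: Block Spaces.}
A \emph{type} is a pair $(p,q)\in Q^2$ with $p\nperp q$. A \emph{block space} $W$ is an orthogonal sum of the following pieces.
\begin{itemize}
\item For each $c\in Q\setminus\{0\}$ there is one block $\R t_c\oplus Y_c$ of type $(c,c)$. Here $[t_c,t_c]=-1$, $[t_c,Y_c]=0$, and the form is positive definite on $Y_c$. The \emph{cone} of this block is $\{\tau t_c+y\mid y\in Y_c,\ \|y\|\le\tau\}$, and its \emph{axis} is $t_c$. The block is its own \emph{partner}.
\item There are finitely many planes. A \emph{plane $(e,e')$ of type $(p,q)$} has a basis $e,e'$ with $[e,e]=[e',e']=0$ and $[e,e']=-1$. It consists of two blocks that are partners of each other. The block $\R e$ has type $(p,q)$, cone $\R_{\ge0}e$ and axis $e$. The block $\R e'$ has type $(q,p)$, cone $\R_{\ge0}e'$ and axis $e'$.
\end{itemize}
Thus $W$ is nondegenerate and is the direct sum of its blocks $W_\beta$. The cone $K_\beta$ of a block contains no line and has the axis in its interior. Each block is orthogonal to all blocks except its partner $\beta'$, with which it is paired nondegenerately. Moreover,
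\begin{equation}\label{eq:partner}
K_{\beta'}=W_{\beta'}\cap K_\beta^\bullet .
\end{equation}
This is immediate for planes and follows from the Cauchy--Schwarz inequality for the other blocks.

For $a\in Q$ and a block $\beta$ of type $(p,q)$ put
\[
k_\beta(a)=\begin{cases}W_\beta&\text{if }p\le a,\\ \{0\}&\text{if }a\perp q,\\ K_\beta&\text{otherwise.}\end{cases}
\]
The first two cases exclude each other because $p\nperp q$. Let $k(a)=\bigoplus_\beta k_\beta(a)$. Let $U(a)$ be the sum of the blocks with $p\le a$, and $V(a)$ the sum of the blocks with $a\nperp q$. The maps $k,U,V$ are monotone, $k(0)=\{0\}$, and
\[U(a)=k(a)\cap-k(a),\qquad V(a)=k(a)-k(a).\]

\begin{lemma}\label{lem:blocks}
For all $a\in Q$ we have $k(a)^\bullet=k(a^\perp)$ and $U(a)^\bullet=V(a^\perp)$. If $c=a\vee b$ in $Q$, then
\[
k(c)=k(a)+k(b)+U(c),\qquad U(c)=(V(a)\cap U(c))+(V(b)\cap U(c)).
\]
\end{lemma}
\begin{proof}
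Let $\beta$ have type $(p,q)$, so that $\beta'$ has type $(q,p)$. Then $k_{\beta'}(a^\perp)=\{0\}$ iff $p\le a$ iff $k_\beta(a)=W_\beta$. Likewise $k_{\beta'}(a^\perp)=W_{\beta'}$ iff $a\perp q$ iff $k_\beta(a)=\{0\}$. Together with \eqref{eq:partner}, this proves the first two identities block by block.

By \eqref{eq:sup}, every block in $V(c)$ lies in $V(a)$ or in $V(b)$. Applied to the blocks in $U(c)$, this gives the last identity. For a block with $k_\beta(c)=K_\beta$ it gives $k_\beta(a)=K_\beta$ or $k_\beta(b)=K_\beta$, which proves the remaining one.\qed
\end{proof}

We note two consequences, the first of Lemma~\ref{lem:blocks} and the second of \eqref{eq:nonzero}:
\begin{align}
a\perp d\quad&\text{implies}\quad[V(a),U(d)]=0,\label{eq:orth}\\
0\ne a\le c\quad&\text{implies}\quad Y_c\subseteq V(a)\cap U(c).\label{eq:Y}
\end{align}

\subsubsection{Step 2: Passing to a Euclidean Space.}
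Let $H$ be a totally isotropic subspace of a block space $W$. Put $Z=H^\bullet$, and let $\pi\colon Z\to Z/H$ be the quotient map. Consider the following conditions.
\begin{description}
\item[(H0)] The form induced on $Z/H$ is positive definite.
\item[(H1)] Let $\{a,b\}\in R$ or $a=b\ne0$, and let $c=a\vee b$. Every linear functional on $H$ that vanishes on $H\cap U(a^\perp)$ and on $H\cap U(b^\perp)$ is the restriction of $[v,\cdot]$ for some $v\in V(a)\cap V(b)\cap U(c)$.
\item[(H2)] Let $\{a,b\}\in R$ and $c=a\vee b$. There are $x,x'\in Z$ with $x+x'\in H$ that lie in the relative interiors of $k(a)\cap U(c)$ and $k(b)\cap U(c)$, respectively.
\item[(H3)] $Y_a\cap Z\ne\{0\}$ for every $a\ne0$.
\end{description}

\begin{lemma}\label{lem:reduction}
If (H0)--(H3) hold, then the sets $h(a)=\pi(k(a)\cap Z)$ are closed convex cones in the Euclidean space $Z/H$, and they satisfy $h(0)=\{0\}$ and (i)--(iv).
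\end{lemma}
\begin{proof}
Clearly the $h(a)$ are convex cones, $h$ is monotone, and $h(0)=\{0\}$. We first show, for every $a\in Q$:
\begin{equation}\label{eq:adjust}
\text{for each }v\in V(a)\text{ there is }u\in U(a)\text{ with }v-u\in Z.
\end{equation}
This is trivial for $a=0$. Otherwise, $[v,\cdot]$ vanishes on $U(a^\perp)$ by \eqref{eq:orth}. So (H1) with $b=a$ gives $u\in U(a)$ with $[u,\cdot]=[v,\cdot]$ on $H$, as required. From \eqref{eq:adjust} we obtain
\begin{equation}\label{eq:split}
k(a)=(k(a)\cap Z)+U(a).
\end{equation}

\emph{(i).} Lemma~\ref{lem:blocks} gives $h(a^\perp)\subseteq h(a)^\circ$. Conversely, let $z\in Z$ with $\pi z\in h(a)^\circ$. Then
\[z\in(k(a)\cap Z)^\bullet\subseteq(U(a)\cap Z)^\bullet=V(a^\perp)+H.\]
Changing $z$ by an element of $H$, we may assume $z\in V(a^\perp)$. Now $[z,\cdot]$ is zero on $U(a)$ and nonpositive on $k(a)\cap Z$. By \eqref{eq:split}, $z\in k(a)^\bullet=k(a^\perp)$, so $\pi z\in h(a^\perp)$. This proves (i). In particular every $h(a)$ is a polar cone and hence closed.

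\emph{(ii).} Let $\{a,b\}\in R$ and $c=a\vee b$. Monotonicity gives $h(a)+h(b)\subseteq h(c)$. By Lemma~\ref{lem:blocks} and \eqref{eq:split},
\[k(c)\cap Z=(k(a)\cap Z)+(k(b)\cap Z)+(U(c)\cap Z).\]
So it suffices to show $\pi u\in h(a)+h(b)$ for $u\in U(c)\cap Z$.

By Lemma~\ref{lem:blocks}, $u=y+y'$ with $y\in V(a)\cap U(c)$ and $y'\in V(b)\cap U(c)$. On $H$ we have $[y,\cdot]=-[y',\cdot]$. By \eqref{eq:orth}, this functional vanishes on both $H\cap U(a^\perp)$ and $H\cap U(b^\perp)$. Represent it by a vector $v$ as in (H1), and replace $y,y'$ by $y-v,\ y'+v$. We then have in addition $y,y'\in Z$.

Take $x,x'$ from (H2). The cone $k(a)\cap U(c)$ spans $V(a)\cap U(c)$, and likewise for $b$. So for large $t>0$ we have $y+tx\in k(a)\cap Z$ and $y'+tx'\in k(b)\cap Z$. The sum of these two vectors is $u+t(x+x')$, which $\pi$ maps to $\pi u$.

\emph{(iii).} Suppose that $a\not\le b$ but $h(a)\subseteq h(b)$. Then $a\ne0$ and $b^\perp\nperp a$, so $Y_a\subseteq U(a)\cap V(b^\perp)$. By (H3) choose $0\ne y\in Y_a\cap Z$. Both $\pi y$ and $-\pi y$ lie in $h(a)$ and hence in $h(b)$. By (i), $[y,\cdot]$ therefore vanishes on $k(b^\perp)\cap Z$.

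Write $y=z-z'$ with $z,z'\in k(b^\perp)$. By \eqref{eq:adjust} we may subtract one element of $U(b^\perp)$ from both vectors so that $z\in Z$. Then also $z'=z-y\in Z$. It follows that $[y,y]=0$, although the form is positive definite on $Y_a$.

\emph{(iv).} By \eqref{eq:adjust}, $V(a^\perp)\subseteq Z+U(a^\perp)$. Taking orthogonal spaces gives $H\cap V(a)\subseteq U(a)$. Choose a subspace $X$ with $V(a)\cap Z=(U(a)\cap Z)\oplus X$. The kernel of $\pi$ on this space lies in the first summand. So $h(a)$ is isomorphic to the product of a linear space and $k(a)\cap X$. By \eqref{eq:adjust}, $V(a)=U(a)\oplus X$. Hence $k(a)\cap X$ is isomorphic to $k(a)/U(a)$, which is a product of cones $K_\beta$.\qed
\end{proof}

\subsubsection{Step 3: A Gram Matrix.}
We now prescribe the products between the vectors needed for (H2). Let $I=\{(a,b)\mid\{a,b\}\in R\}$, so $|I|=2r$. For $i=(a,b)\in I$ put
\[a_i=a,\qquad\bar\imath=(b,a),\qquad\rho(i)=\{a,b\},\qquad c_i=c_{\rho(i)}=a\vee b.\]
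Call $(i,j)\in I^2$ \emph{linked} if $a_i\nperp c_j$ and $a_j\nperp c_i$. Call it \emph{tight} if it is linked and $a_i\perp a_j$. Both relations are symmetric. By \eqref{eq:nonzero}, the pairs $(i,i)$ and $(i,\bar\imath)$ are linked, and $(i,i)$ is not tight.

\begin{lemma}\label{lem:gram}
There is a symmetric positive semidefinite $I\times I$ matrix $G$ such that
\begin{description}
\item[(G1)] $G\alpha=0$ iff $\alpha_i=\alpha_{\bar\imath}$ for all $i$;
\item[(G2)] $G_{ij}=0$ if $(i,j)$ is not linked;
\item[(G3)] $G_{ij}<0$ if $(i,j)$ is tight.
\end{description}
\end{lemma}
\begin{proof}
Let $\Theta=(\theta_{ij})$ have entry $1$ at tight pairs and $0$ elsewhere. Let $\Delta$ be the symmetric matrix with $(\Delta\alpha)_i=\alpha_i-\alpha_{\bar\imath}$. Put $\lambda=2r+1$ and $G=\Delta(\lambda\,\mathrm{Id}-\Theta)\Delta$. The middle factor is positive definite, so $G$ is positive semidefinite with the same kernel as $\Delta$. This gives (G1). The entries of $G$ are
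\[
G_{ij}=2\lambda(\delta_{ij}-\delta_{\bar\imath j})-\theta_{ij}-\theta_{\bar\imath\bar\jmath}+\theta_{\bar\imath j}+\theta_{i\bar\jmath}.
\]

For (G2) we may assume by symmetry that $a_i\perp c_j$. Then $j\notin\{i,\bar\imath\}$, so the first term vanishes. Let $l\in\{j,\bar\jmath\}$. The pair $(i,l)$ is not linked, so $\theta_{il}=0$. If $(\bar\imath,l)$ were tight, then $a_l\perp a_{\bar\imath}$. As also $a_l\perp a_i$, we would get $a_l\perp c_i=c_{\bar\imath}$ from \eqref{eq:sup}, and $(\bar\imath,l)$ would not be linked. So $\theta_{\bar\imath l}=0$ too, and $G_{ij}=0$.

For (G3) let $(i,j)$ be tight. From $a_i\perp a_j$, $a_i\nperp c_j$ and \eqref{eq:sup} we get $a_i\nperp a_{\bar\jmath}$. Hence $\theta_{i\bar\jmath}=0$, and symmetrically $\theta_{\bar\imath j}=0$. Since $i\ne j$, it follows that $G_{ij}\le-1$.\qed
\end{proof}

\subsubsection{Step 4: Realising the Gram Matrix.}
Our block space has the following planes.
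\begin{itemize}
\item For each linked ordered pair $(i,j)$ there is a plane $(e_{ij},e'_{ij})$. Its type is $(c_i,c_j)$ if the pair is tight and $(a_i,a_j)$ otherwise. In both cases this is indeed a type.
\item For all $d\in Q$ and $\rho\in R$ with $d\nperp c_\rho$ there is a plane $(f_{d\rho},f'_{d\rho})$ of type $(d,c_\rho)$.
\end{itemize}
The number of planes is $\kappa\le4r^2+r(m-1)$. Let $W_0$ be the span of the planes and of the vectors $t_c$. It has signature $(\kappa,\nu)$ with $\nu=\kappa+m-1$. The spaces $Y_c$ will be chosen in Step~5, and nothing in the present step depends on them.

\begin{lemma}\label{lem:vectors}
There are vectors $x_i\in W_0$, $i\in I$, with the following properties, where $w_{\rho(i)}=x_i+x_{\bar\imath}$.
\begin{description}
\item[(X1)] $[x_i,x_j]=G_{ij}$ for all $i,j$.
\item[(X2)] $x_i$ lies in the relative interior of $k(a_i)\cap U(c_i)$.
\item[(X3)] If $d\in Q$, and $R'\subseteq R$ is such that $d\nperp c_\rho$ for all $\rho\in R'$, then the matrix $([f_{d\rho},w_\sigma])_{\rho,\sigma\in R'}$ is invertible.
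\end{description}
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the space of symmetric $I\times I$ matrices that vanish at all pairs that are not linked. By (G2), $G\in\mathcal M$. Let $z_i$ be the sum of the axes of all blocks in $V(a_i)\cap U(c_i)$. For $\xi\in\mathcal M$ and $\varepsilon\in\R$ put
\[
x_i(\xi,\varepsilon)=\sum_{j:\ (i,j)\text{ linked}}(\xi_{ij}e_{ij}+e'_{ji})\ +\sum_{d:\ d\nperp a_i}f'_{d\rho(i)}\ +\ \varepsilon z_i .
\]
The blocks $\R e_{ij}$ and $\R e'_{ji}$ have the same type. If $(i,j)$ is tight, this type is $(c_i,c_j)$, and the blocks lie in $V(a_i)\cap U(c_i)$ because $a_i\nperp c_j$. If $(i,j)$ is not tight, they lie even in $U(a_i)$. The block $\R f'_{d\rho(i)}$ has type $(c_i,d)$ with $a_i\nperp d$, so it lies in $V(a_i)\cap U(c_i)$ too. Thus $x_i(\xi,\varepsilon)\in V(a_i)\cap U(c_i)$. By \eqref{eq:orth}, the Gram matrix $\Gamma(\xi,\varepsilon)$ of these vectors belongs to $\mathcal M$.

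The map $\Gamma\colon\mathcal M\times\R\to\mathcal M$ is polynomial. For $\varepsilon=0$ and a linked pair $(i,j)$, including the case $i=j$, the only contributions to the entry at $(i,j)$ are $[\xi_{ij}e_{ij},e'_{ij}]$ and $[e'_{ji},\xi_{ji}e_{ji}]$. Therefore $\Gamma(\xi,0)=-2\xi$. By the implicit function theorem there is a continuous curve $\xi(\varepsilon)$, defined near $0$, with
\[\xi(0)=-G/2\qquad\text{and}\qquad\Gamma(\xi(\varepsilon),\varepsilon)=G.\]
By (G3) we can fix $\varepsilon>0$ so small that $2r\varepsilon<1$ and $\xi_{ij}(\varepsilon)>0$ for all tight pairs. Put $x_i=x_i(\xi(\varepsilon),\varepsilon)$. Then (X1) holds.

In the formula for $x_i$, a negative coefficient can occur only at a vector $e_{ij}$ with $(i,j)$ not tight. Such a vector lies in $U(a_i)$. So in every block of $V(a_i)\cap U(c_i)$ that is not in $U(a_i)$, the component of $x_i$ is a multiple of the axis with coefficient at least $\varepsilon$. This proves (X2).

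For (X3), note that $-[f_{d\rho},w_\sigma]$ is the coefficient of $f'_{d\rho}$ in $w_\sigma$. For $\sigma\ne\rho$ it lies between $0$ and $2\varepsilon$. For $\sigma=\rho=\{a,b\}$ it is at least $1$, since $d\nperp a$ or $d\nperp b$ by \eqref{eq:sup}. The matrix is therefore strictly diagonally dominant, and so it is invertible.\qed
\end{proof}

\subsubsection{Step 5: Removing the Negative Squares.}
Let $S$ be the span of the $x_i$ and $H_1$ the span of the $w_\rho$. By (X1) and Lemma~\ref{lem:gram}, the form is positive semidefinite on $S$ and has radical $H_1$ there. So $S=H_1\oplus S_+$ with $S_+$ positive definite. The orthogonal complement of $S_+$ in $W_0$ is nondegenerate, has $\nu$ negative squares, and contains the totally isotropic space $H_1$. Apply (Sig) to this complement and lift a maximal negative definite subspace of the resulting subquotient. We obtain a negative definite subspace $N\subseteq W_0$ with
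\[[N,S]=0,\qquad\ell:=\dim N=\nu-\dim H_1 .\]

Give each of the $m-1$ spaces $Y_c$ the dimension $\ell+1$. This completes the definition of $W$. Choose linear maps $\iota_c\colon N\to Y_c$ with
\[[\iota_cu,\iota_cu']=-\frac{[u,u']}{m-1}\qquad(u,u'\in N).\]
Such maps exist and are injective, because the right-hand side is an inner product on $N$. Put
\[\hat u=u+\sum_{c\ne0}\iota_cu,\qquad H=H_1\oplus\{\hat u\mid u\in N\}.\]
The sum is direct since the $\iota_c$ are injective. We have $[\hat u,\hat u']=0$ and $[\hat u,S]=0$ for all $u,u'\in N$. Hence $H$ is totally isotropic, $\dim H=\nu$, and $S\subseteq Z=H^\bullet$. It remains to check the four conditions.

\emph{(H0).} The space $W$ has signature $(\kappa+(m-1)(\ell+1),\ \nu)$. By (Sig), $Z/H$ is positive definite of dimension
\[n=\kappa+(m-1)(\ell+1)-\nu=(m-1)\ell\le m\nu\le m\,(4r^2+(r+1)m).\]

\emph{(H1).} Let $a,b,c$ be as in (H1), and let $\varphi$ be a functional on $H$ that vanishes on $H\cap U(a^\perp)$ and $H\cap U(b^\perp)$. Put
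\[E=V(a)\cap V(b)\cap U(c),\qquad R'=\{\rho\in R\mid a\nperp c_\rho\text{ and }b\nperp c_\rho\}.\]
For $\rho\in R'$ we have $c\nperp c_\rho$, so $f_{c\rho}$ is defined. Its block has type $(c,c_\rho)$, so $f_{c\rho}\in E$. By (X3), some linear combination $v_1\in E$ of these vectors satisfies $[v_1,w_\sigma]=\varphi(w_\sigma)$ for all $\sigma\in R'$.

For $\sigma\notin R'$, the vector $w_\sigma\in U(c_\sigma)$ lies in $U(a^\perp)$ or in $U(b^\perp)$. Then $\varphi(w_\sigma)=0$ by assumption, and $[v_1,w_\sigma]=0$ by \eqref{eq:orth}. Thus $[v_1,\cdot]=\varphi$ on all of $H_1$.

Since $\iota_c$ is injective, there is $v_2\in Y_c$ with
\[[v_2,\iota_cu]=\varphi(\hat u)-[v_1,\hat u]\qquad\text{for all }u\in N.\]
By \eqref{eq:Y}, $v_2\in E$. Also $[v_2,H_1]=0$ and $[v_2,\hat u]=[v_2,\iota_cu]$. So $v=v_1+v_2\in E$ represents $\varphi$ on $H$.

\emph{(H2).} For $i=(a,b)$ take $x=x_i$ and $x'=x_{\bar\imath}$. They lie in $S\subseteq Z$, their sum lies in $H_1$, and (X2) places them in the required relative interiors.

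\emph{(H3).} As $\dim Y_a=\ell+1$, some nonzero $y\in Y_a$ is orthogonal to $\iota_aN$. This $y$ is orthogonal to $H$.

Identify $Z/H$ isometrically with $\R^n$. Lemma~\ref{lem:reduction} now yields Theorem~\ref{thm:rep}.\qed

\subsection{Proofs of Theorems~\ref{thm:faithful} and~\ref{thm:complete}}\label{app:logic}

Both theorems rest on the following transfer of valuations.

\begin{lemma}\label{lem:transfer}
Let $g$ be a valuation in an ortholattice $L$, finite or not. Let $\Phi$ be a finite set of $s\ge1$ formulae closed under subformulae. There is a cone-based orthomodel $\myI$ of dimension at most $32s^3$ such that $A^\myI\subseteq B^\myI$ iff $g(A)\le g(B)$, for all $A,B\in\Phi$.
\end{lemma}
\begin{proof}
Let $Q\subseteq L$ consist of $0$, $1$ and the elements $g(A)$ and $g(A)^\perp$ for $A\in\Phi$. This is an orthoposet with $m\le2s+2\le4s$ elements. Let $R$ consist of the pairs $\{g(A),g(B)\}$ for $A\vee B\in\Phi$ and the pairs $\{g(A)^\perp,g(B)^\perp\}$ for $A\und B\in\Phi$. The join in $L$ of each pair lies in $Q$, so it is also the supremum in $Q$. Since $\Phi$ contains a proposition symbol, $r\le s-1$. Theorem~\ref{thm:rep} gives $h\colon Q\to\Cn{n}$ with $n\le4s(4s^2+4s^2)=32s^3$.

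Put $P^\myI=h(g(P))$ for proposition symbols $P\in\Phi$, and interpret the other symbols arbitrarily. By induction, $A^\myI=h(g(A))$ for all $A\in\Phi$. Indeed, negations and disjunctions are covered by (i) and (ii). For a conjunction in $\Phi$ whose parts have the values $a$ and $b$,
\[h(a\wedge b)=h(a^\perp\vee b^\perp)^\circ=(h(a)^\circ+h(b)^\circ)^\circ=h(a)\cap h(b).\]
The claim now follows from (iii).\qed
\end{proof}

Theorem~\ref{thm:faithful} is the case where $L$ is the Lindenbaum--Tarski algebra of $T$ and $g$ maps each formula to its class.

For the first part of Theorem~\ref{thm:complete}, derivable rules hold in every $\Cn{n}$ by soundness. If a rule is not derivable, then its set $T$ of premises is consistent. Apply Theorem~\ref{thm:faithful} to $T$ and the set $\Phi$ of all subformulae of the rule. The resulting orthomodel satisfies the premises and falsifies the conclusion.

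For the second part, one direction is clear because each $\Cn{n}$ is an ortholattice. Conversely, let a universal sentence fail in an ortholattice $L$ under an assignment $g$. Read its terms as formulae, with $P\und\nicht P$ for $0$ and its negation for $1$, and let $\Phi$ be the set of their subformulae. Lemma~\ref{lem:transfer} gives an assignment in some $\Cn{n}$ under which every equation or inequality between these terms has the same truth value as under $g$. So the sentence fails in $\Cn{n}$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Consider Huhn's $n$-distributive law
\[
A\und\bigvee_{i=0}^nB_i\ \vdash\ \bigvee_{i=0}^n\Bigl(A\und\bigvee_{j\ne i}B_j\Bigr).
\]
If the inner disjunctions are built from initial and final segments of $B_0,\dots,B_n$, it has $O(n)$ distinct subformulae.

Let $b_0,\dots,b_n$ be closed convex cones in a space of dimension at most $n$. By Carath\'eodory's theorem for cones \cite{rockafellar}, a sum of $n+1$ vectors in such a space is a nonnegative combination of $n$ of them. Hence $\sum_ib_i=\bigcup_i\sum_{j\ne i}b_j$. Closure commutes with finite unions, so $\bigsqcup_ib_i=\bigcup_i\bigsqcup_{j\ne i}b_j$. Intersecting with the value of $A$ shows that the sequent holds.

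In $\R^{n+1}$, interpret the $B_i$ as the nonnegative coordinate rays and $A$ as the ray through $(1,\dots,1)$. The left-hand side is then this ray, and the right-hand side is $\{0\}$. So the sequent is not derivable.\qed

\end{document}
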